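# The Optimal Error Constant for Aggregation in Unsupervised Domain Adaptation with Inexact Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinu et al. (2023) approach parameter choice in unsupervised domain adaptation by aggregating $l$ vector-valued models. They bound the target error by twice that of the best linear aggregation, plus a vanishing term. Their bound requires the exact density ratio, although their algorithm runs on an estimate. We determine what can be guaranteed for an estimate. If the quotient of estimate and truth varies by at most a factor $K$, the optimal leading constant is the Kantorovich constant $(K+1)^2/(4K)$. Any further error of the estimate enters through its squared Hellinger size. The sampling error has order $B(l+\log(1/\delta))/n$ for $n$ source labels, weights bounded by $B$, and confidence $1-\delta$. Our bound holds at every sample size, has absolute constants, and is valid for all targets simultaneously. A lower bound matches the leading constant exactly and the other terms up to absolute factors, however many unlabeled target examples are given.

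## 1 Introduction

In *unsupervised domain adaptation*, labels are observed under a *source* distribution, while predictions are judged under a *target* distribution from which only inputs are available. Hyper-parameters therefore cannot be validated in the usual way. One remedy is to train a model for each configuration and to combine the resulting models $f_1,\dots,f_l$.

Dinu et al. (2023) do this by importance weighted least squares, in an algorithm called IWA. Write $\mathcal E_q(f)$ for the target risk of $f$ in excess of the regression function, and $\mathcal E_q^*$ for its minimum over linear aggregations. For sufficiently large numbers $n$ of source and $m$ of target examples, their Theorem 1 and its refinement in their appendix give, with probability $1-\delta$,

$$
\mathcal E_q(\tilde f_{\rm IWA})\le 2\,\mathcal E_q^*+C\,l^3\log\tfrac1\delta\,\big(n^{-1}+m^{-1}\big).\tag{1}
$$

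Here $C$ depends, among other things, on the inverse Gram matrix of the models and on norms in a reproducing kernel space.

However, (1) assumes that the weights equal the true density ratio. In that case the factor 2 can be replaced by 1 simply by Pythagoras' theorem. In practice the weights come from a domain classifier, whose error need not vanish. Then the leading constant becomes a real question, and IWA admits no finite one (Section 3).

In this work, we answer this question. Our contributions are the following:

- We prove a target error bound for an arbitrary bounded weight function (Theorem 1). Multiplicative errors of spread $K$ lead to the constant $(K+1)^2/(4K)$, up to an arbitrarily small loss. All other errors are measured in Hellinger distance.
- The sampling term is linear in $l+\log(1/\delta)$. It does not involve $m$, the Gram matrix, the label dimension or a kernel.
- We prove a matching lower bound for all algorithms (Theorem 2). In particular, the factor 2 in (1) is attainable for $K<3+2\sqrt2$ and impossible for $K>3+2\sqrt2$.
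- The algorithm behind Theorem 1 is not computationally efficient. For multiplicative errors, we show that a closed-form rule attains the optimal constant in expectation (Proposition 1).

## 2 Related Work

Aggregation under covariate shift was analyzed by Gizewski et al. (2022) and extended to vector-valued models by Dinu et al. (2023). Holzleitner et al. (2026) carry it over to functional data. Gizewski et al. (2022) and Nguyen et al. (2023) include the error of ratio estimation, under smoothness conditions that make the estimate converge. Zhang et al. (2026) prove asymptotic optimality of a model average when the largest weight error is negligible compared with the oracle error. We require no convergence of the weights.

Other work studies wrong weights directly. Gogolashvili et al. (2023) show that they lead kernel regression to a different projection of the regression function. Doubly robust methods (Kato et al., 2023; Lee & Ma, 2025) compensate by a pilot estimate of the regression function. Amortila et al. (2024) avoid weights but measure the approximation error in the supremum norm. Agarwal & Zhang (2022) control the regret uniformly over a given family of weights. To our knowledge, the best possible multiple of $\mathcal E_q^*$ has not been determined. The Kantorovich constant itself is classical in the study of least squares with a wrong covariance (Bloomfield & Watson, 1975).

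Without distribution shift and for scalar labels, the rate $l/n$ of linear aggregation is established in Tsybakov (2003). For arbitrary input distributions, Forster & Warmuth (2002) attain it in expectation. Mourtada et al. (2022) obtain $(l\log(n/l)+\log(1/\delta))/n$ with high probability, even for heavy-tailed labels. Transferring such a risk bound from the weighted source to the target gives the constant $K$, which exceeds 1 at first order in the weight error. The optimal constant exceeds 1 only at second order.

Our proofs borrow several tools:

- multiplicative updates with a prior on step sizes (Cesa-Bianchi et al., 2007; Koolen & van Erven, 2015), and the use of second-order regret for risk bounds (Wintenberger, 2017);
- PAC-Bayesian perturbation arguments (Audibert & Catoni, 2011);
- the combination of forward and backward martingales (Aden-Ali et al., 2023);
- epochs of doubling length (Hazan & Kale, 2014).

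The closed-form rule is a weighted, clipped version of the forecaster of Vovk (2001) and Azoury & Warmuth (2001), analyzed by leaving one example out as in Forster & Warmuth (2002). The lower bound uses a large input space, as in Ben-David & Urner (2012), and correlated random signs, as in Robins et al. (2009).

## 3 Aggregation with Inexact Importance Weights

**Notation and Setup.** Let $\mathcal X$ be a measurable space and $\mathcal Y$ the closed ball of radius $y_0$ about zero in a separable real Hilbert space. We observe $n$ independent examples from a source distribution $p$ on $\mathcal X\times\mathcal Y$, with marginal $p_{\mathcal X}$ and regression function $f_p$. Given measurable models $f_1,\dots,f_l:\mathcal X\to\mathcal Y$, put

$$
g_c=\sum_{i=1}^l c_if_i\quad(c\in\mathbb R^l),\qquad A_x=\big(\langle f_i(x),f_j(x)\rangle\big)_{i,j=1}^l .
$$

**Problem.** Let $\mathcal R_q(f)=\int\|f(x)-y\|^2dq$, and let $f_q$ be the regression function of the target $q$. We seek $\hat f$ for which $\mathcal E_q(\hat f)=\mathcal R_q(\hat f)-\mathcal R_q(f_q)$ is close to $\mathcal E_q^*=\min_c\mathcal E_q(g_c)$.

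**Main Assumptions.** A *target* is a distribution with $q(y|x)=p(y|x)$ and $dq_{\mathcal X}=\beta\,dp_{\mathcal X}$. Thus $\mathcal E_q(f)=\int\beta\|f-f_p\|^2dp_{\mathcal X}$. The ratio $\beta$ is unknown and may be unbounded.

We are given a measurable weight function $w:\mathcal X\to[0,B]$. Like the models, it is treated as fixed. For example, it may be computed from the unlabeled target sample and separate source inputs. For $K\ge1$, define

$$
\rho_K=\frac{K-1}{2\sqrt K},\qquad
h_K(q)^2=\int\Big[\big(\sqrt\beta-\sqrt w\big)_+^2+\big(\sqrt w-\sqrt{K\beta}\big)_+^2\Big]dp_{\mathcal X}.
$$

Then $1+\rho_K^2=(K+1)^2/(4K)$, and $h_K(q)$ is the Hellinger distance from $w$ to the set of functions between $\beta$ and $K\beta$.

For instance, if $\beta/\Gamma\le\hat\beta\le\Gamma\beta$, then $w=\Gamma\hat\beta$ has $h_K(q)=0$ for $K=\Gamma^2$. Our algorithm depends only on $w/B$, so it does not need to know $\Gamma$.

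**Approach.** We aim for an approximate version of the inequality

$$
\int w\,\langle \hat f-f_p,\ \hat f-g_c\rangle\,dp_{\mathcal X}\le0\qquad\text{for all }c.\tag{2}
$$

This is stronger than a comparison of weighted risks, and it is more stable under a change of weights. Algorithm 1 treats each $c$ as a gambler who places bounded bets on a violation of (2). It predicts so that the total wealth of the gamblers cannot increase.

We state the algorithm for $y_0=1$; otherwise divide labels and models by $y_0$ and scale the output back. Put

$$
\omega=w/B,\qquad \psi(u)=\sqrt{1+\|u\|^2},\qquad \sigma(u)=\nabla\psi(u)=u/\psi(u).
$$

> **Algorithm 1: Importance Weighted Aggregation by Betting**
>
> **Input:** Models, weights, labeled source sample, and a distribution $\varpi$ on countably many step sizes $\eta\in(0,1]$.
>
> Let $J$ be the largest integer with $2^{J+2}-4\le n$, and set $\bar f_0=0$. For each epoch $j=1,\dots,J$, put $N=2^j$ and perform two steps.
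>
> **Step 1.** Take $N$ unused source inputs $\xi_1,\dots,\xi_N$. For $T\subseteq\{1,\dots,N\}$, put $G_T=\sum_{k\in T}A_{\xi_k}$, and let $c_T$ be the minimum-norm minimizer of $\sum_{k\in T}\|g_c(\xi_k)-\bar f_{j-1}(\xi_k)\|^2$.
>
> Let $\pi_\eta$ be the law of $(G_T,c)$ when $T$ contains each $k$ independently with probability $\omega(\xi_k)/2$ and, given $T$, $c\sim\mathcal N(c_T,\eta^{-2}G_T^+)$. Here $^+$ denotes the pseudo-inverse. Let $\mu_1$ be the resulting law of $(\eta,c)$ when $\eta\sim\varpi$.
>
> **Step 2.** Take $N$ further unused examples $(x_k,y_k)$. For $k=1,\dots,N$, define
> $$z_k(x)=\operatorname*{arg\,min}_{z\in\mathcal Y}\int\frac{\psi(\eta(z-g_c(x)))-\psi(\eta g_c(x))}{\eta}\,d\mu_k(\eta,c),$$
> $$s_k(\eta,c)=\tfrac14\,\omega(x_k)\big\langle z_k(x_k)-y_k,\ \sigma\big(\eta(z_k(x_k)-g_c(x_k))\big)\big\rangle,$$
> and let $d\mu_{k+1}\propto(1+s_k)\,d\mu_k$. Set $\bar f_j=\frac1N\sum_kz_k$.
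>
> **Return:** $\hat f=\sum_{j=0}^J\alpha_j\bar f_j$, where $\alpha_j=4^j/\sum_{i=0}^J4^i$.

The value $\hat f(x)$ is a linear combination of $f_1(x),\dots,f_l(x)$ whose coefficients depend on $x$. This is needed: even for $p=q$, rules with constant coefficients admit no vanishing distribution-free remainder (Shamir, 2015; see Mourtada et al., 2022, Section 2).

**Relation to IWA.** IWA computes its Gram matrix on the target sample and its right-hand side on the weighted source sample. Wrong weights make the two inconsistent.

Let $p_{\mathcal X}=q_{\mathcal X}$ be uniform on $\{1,2\}$, let $l=1$ and $y=f_1(x)=\mathbf 1[x=1]$, and use the estimate $\hat\beta=(1-\gamma,1+\gamma)$ with $0<\gamma<1$. The coefficient of IWA converges to $1-\gamma$, so its error converges to $\gamma^2/2$, whereas $\mathcal E_q^*=0$. Hence, for arbitrarily small weight errors, (1) fails with every finite leading constant.

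## 4 Target Error Bound for Algorithm 1

**Theorem 1.** *There are absolute constants $\eta_0\in(0,1]$ and $C>0$ such that the following holds for all $n\ge1$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Run Algorithm 1 with the single step size $\eta_0\varepsilon$. With probability at least $1-\delta$, simultaneously for all targets $q$ and all $K\ge1$,*

$$
\mathcal E_q(\hat f)\le\Big(1+(1+\varepsilon)\frac{(K-1)^2}{4K}\Big)\mathcal E_q^*
+\frac{Cy_0^2}{\varepsilon}\Big(h_K(q)^2+B\,\frac{l+\log(1/\delta)}{n}\Big).\tag{3}
$$

*With $\varpi(2^{-i})=1/(i(i+1))$ for $i\ge1$, the bound also holds simultaneously for all $\varepsilon\in(0,1]$, after adding $\log\log(3/\varepsilon)$ to $\log(1/\delta)$.*

The second version has no tuning parameter. We note three consequences.

First, $K=\varepsilon=1$ gives, for any weights,

$$
\mathcal E_q(\hat f)\le\mathcal E_q^*+Cy_0^2\Big(\int(\sqrt w-\sqrt\beta)^2dp_{\mathcal X}+B\,\frac{l+\log(1/\delta)}{n}\Big).
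$$

In the setting of (1), the integral is zero.

Second, suppose that $\beta\le w\le K\beta$ with $K<3+2\sqrt2$. Then $\rho_K<1$, and a fixed small $\varepsilon$ gives a leading constant below 2 with a remainder of order $1/n$. So the factor 2 is still attainable when the estimated ratio is off by a factor of up to $2.4$ in either direction at every input.

Third, for given $E,h\ge0$, put

$$
r^2=h^2+B\,\frac{l+\log(1/\delta)}n .
$$

Choose $\varepsilon=\min\{1,y_0r/(\rho_K\sqrt E)\}$. With probability at least $1-\delta$, all targets with $\mathcal E_q^*\le E$ and $h_K(q)\le h$ then satisfy

$$
\mathcal E_q(\hat f)\le E+\big(\rho_K\sqrt E+(1+C)\,y_0r\big)^2.\tag{4}
$$

Section 5 gives a lower bound of the same form.

We outline the proof, which is given in Appendix A. Since total wealth cannot increase, no distribution of gamblers close to the prior $\pi_\eta$ can expect a large profit. For each linear aggregation $g$, we build such a distribution whose average bet is nearly the bet of $g$. It omits from $T$ the inputs where $g$ is far from the current predictor, at a bounded cost per input, and recenters the Gaussian at $g$.

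The total cost is governed by the distance from $g$ to the preceding epoch's predictor, and the weights $\alpha_j$ absorb it. This yields (2) approximately, for $w$ and for all smaller weights near $w$. A pointwise form of Kantorovich's inequality then gives (3).

For a bound in expectation under multiplicative errors, linear algebra suffices. Let $\Pi$ be the projection onto $\mathcal Y$, and define $\check f(x)=\Pi\,g_{c(x)}(x)$ with

$$
c(x)=\Big(w(x)A_x+\sum_{k=1}^nw(x_k)A_{x_k}\Big)^{+}\Big(\sum_{k=1}^nw(x_k)\langle y_k,f_i(x_k)\rangle\Big)_{i=1}^l .
$$

**Proposition 1.** *If $\beta\le w\le K\beta$, then*

$$
\mathbb E\,\mathcal E_q(\check f)\le\frac{(K+1)^2}{4K}\,\mathcal E_q^*+\frac{5y_0^2Bl}{n+1}.
$$

The proof is in Appendix C.

## 5 Optimality of the Bound

Fix $K\ge1$, $B\ge2$, $l\ge1$, $m\ge0$, and

$$
0<\delta\le\tfrac1{20},\qquad n\ge B\big(l+\log\tfrac1\delta\big),\qquad 0\le h\le\tfrac13,\qquad 0\le E\le\frac{y_0^2K}{(K+1)^2}.
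$$

Call a target *admissible* if $\beta\le w$, $\mathcal E_q^*=E$ and $h_K(q)\le h$. An algorithm may be randomized. It receives these parameters, the models, $w$, $p_{\mathcal X}$, the $n$ source examples, and $m$ inputs from an admissible target, which we call the *sampled* target.

**Theorem 2.** *For every algorithm there is a problem with finite $\mathcal X$ and real labels in which, with probability greater than $\delta$, some admissible target satisfies*

$$
\mathcal E_q(\hat f)\ge E+\Big(\rho_K\sqrt E+\frac{y_0r}{120}\Big)^2.\tag{5}
$$

*If $\rho_K\sqrt E=0$, or if $Bl/n$ is omitted from $r^2$, this target can be taken to be the sampled one.*

The proof is in Appendix B. Bounds (4) and (5) determine the best guarantee that holds simultaneously over admissible targets:

$$
E+\big(\rho_K\sqrt E+\Theta(y_0r)\big)^2 .
$$

The last sentence of Theorem 2 covers guarantees for the sampled target alone. Any bound $\mathcal E_q(\hat f)\le A\,\mathcal E_q^*+o(1)$ that holds with probability $1-\delta$, uniformly over problems with $\beta\le w\le K\beta$ as $n,m\to\infty$, must have $A\ge(K+1)^2/(4K)$. Each of the three terms of $r^2$ is also necessary for the sampled target; for $Bl/n$, use a problem with $K=1$. Only the mixed term $\rho_K\sqrt{EBl/n}$ relies on the presence of several targets.

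## 6 Conclusion and Future Work

We determined the optimal leading constant and the order of the remainder for aggregation with inexact importance weights. Our results are theoretical, and Algorithm 1 mixes over exponentially many subsets. We leave open how much of Theorem 1 can be achieved in polynomial time. We also leave open whether the factor $1/\varepsilon$ must multiply $l/n$ in a high-probability bound for one fixed target. In expectation, for multiplicative errors, Proposition 1 shows that it need not.

## A Notation and Proof of Main Result

**Summary of Notation.**

- By scaling, $y_0=1$ in all appendices. The letter $C$ denotes absolute constants.
- We write $dp$ for $dp_{\mathcal X}$. For a weight $v$, put $\langle f,f'\rangle_v=\int v\langle f,f'\rangle\,dp$, with seminorm $\|\cdot\|_v$.
- The capped square is $\varphi(u)=\min\{\|u\|^2,1\}$.
- For positive semi-definite $l\times l$ matrices, put $\Lambda(G,A)=\lim_{\gamma\downarrow0}\min\{1,\operatorname{tr}((G+\gamma I)^{-1}A)\}$. It is non-increasing in $G$. If $\Lambda(G,A)<1$, then $\ker G\subseteq\ker A$ and $\Lambda(G,A)=\operatorname{tr}(G^+A)$.

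**Standard facts.** For a random variable $X\in[0,1]$, convexity gives

$$
\mathbb Ee^{X}\le e^{2\mathbb EX},\qquad \mathbb Ee^{-X}\le e^{-\mathbb EX/2}.\tag{6}
$$

For probability measures $\nu,\pi$ and bounded measurable $F$, the Donsker–Varadhan inequality states

$$
\int F\,d\nu\le \mathrm{KL}(\nu\|\pi)+\log\int e^F d\pi.\tag{7}
$$

We also use the chain rule, data processing and joint convexity for $\mathrm{KL}$.

The objective defining $z_k(x)$ is bounded, continuous and strongly convex on $\mathcal Y$, with gradient $\int\sigma(\eta(z-g_c(x)))\,d\mu_k$. Its minimizer is therefore unique. It is measurable, being a limit of near-minimizers from a countable dense set. Also $|s_k|\le1/2$, so the update is well defined.

**Lemma 1.** *For all vectors $u,u'$,*

$$
\varphi(u+u')\le2\varphi(u)+2\varphi(u'),\qquad\|\sigma(u)\|^2\le\varphi(u),\qquad\|\sigma(u)-u\|\le\|u\|^2,
$$
$$
\big\|\tfrac12\sigma(u+u')+\tfrac12\sigma(u-u')-\sigma(u)\big\|\le2\varphi(u').
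$$

*Proof.* The first two claims are immediate. The third follows from $1-1/\psi(u)\le\psi(u)-1\le\|u\|$. The second derivative of $\sigma$ at $u$ in a unit direction $d$ is

$$
-2\langle u,d\rangle\psi^{-3}d+\big(3\langle u,d\rangle^2\psi^{-2}-1\big)\psi^{-3}u,\qquad\psi=\psi(u).
$$

Its norm is at most $4\|u\|\psi^{-3}\le2$. So the left side of the last claim is at most $\|u'\|^2$ by Taylor's formula. It is also at most 2. ∎

The next lemma shows that a random Gram matrix covers most new inputs, whatever their distribution.

**Lemma 2.** *Let $M_1,\dots,M_N$ be i.i.d. positive semi-definite $l\times l$ matrices. Put $S_k=\sum_{i\le k}M_i$ and, for deterministic $G$, $V(G)=\mathbb E\Lambda(G,M_1)$. Then $\mathbb E\exp(NV(S_N)/8)\le e^{2l}$.*

*Proof.* Let $G$ be positive definite, and let $G^{-1/2}AG^{-1/2}$ have eigenvalues $\lambda_i\ge0$ with sum $t$. Then

$$
\operatorname{tr}((G+A)^{-1}A)=\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac t{1+t}\ge\frac12\min\{1,t\}.
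$$

Apply this to $G=S_k-M_i+\gamma I$ and $A=M_i$, sum over $i\le k$, and let $\gamma\downarrow0$. This gives $\sum_{i\le k}\Lambda(S_k-M_i,M_i)\le2l$.

Put $X_k=\Lambda(S_{k-1},M_k)$ and $\mathcal I=\{k:N/2<k\le N\}$. By exchangeability,

$$
\mathbb E[X_k\mid S_k,M_{k+1},\dots,M_N]\le2l/k,
$$

and the conditioning variables determine $X_{k+1},\dots,X_N$. Applying (6) successively, starting with the smallest $k$, gives

$$
\mathbb E\exp\Big(\sum_{k\in\mathcal I}X_k\Big)\le\exp\Big(4l\sum_{k\in\mathcal I}\frac1k\Big)\le e^{4l}.
$$

In the forward direction, $\mathbb E[X_k\mid M_1,\dots,M_{k-1}]=V(S_{k-1})$. So (6) also gives

$$
\mathbb E\exp\Big(\sum_{k\in\mathcal I}\big(\tfrac12V(S_{k-1})-X_k\big)\Big)\le1.
$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum_{k\in\mathcal I}V(S_{k-1}))\le e^{2l}$. Finally, $V(S_{k-1})\ge V(S_N)$ and $|\mathcal I|\ge N/2$. ∎

**Analysis of one epoch.** Fix an epoch $j$, a step size $\eta$ with $\varpi(\eta)>0$, and $t>0$. Condition on the earlier epochs. Write $\bar f=\bar f_{j-1}$ and

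$$
Q(f,g)=\int\omega\,\varphi(\eta(f-g))\,dp,\qquad U(G)=\int\omega(x)\Lambda(G,A_x)\,dp(x).
$$

Lemma 2 with $M_k=\mathbf 1[k\in T]A_{\xi_k}$ has $V=U/2$, and gives

$$
\mathbb E\int e^{NU(G)/16}\,d\pi_\eta(G,c)\le e^{2l}.\tag{8}
$$

**Lemma 3.** *For each linear aggregation $g$ there is a law $\nu_g$ of $(G,c)$, depending on $\xi_1,\dots,\xi_N$, with the following properties. Put $L_g(x)=\int\Lambda(G,A_x)\,d\nu_g$. For all $x$ and $z$,*

$$
\int\varphi\big(\eta(g_c(x)-g(x))\big)\,d\nu_g\le L_g(x),\tag{9}
$$
$$
\Big\|\int\sigma\big(\eta(z-g_c(x))\big)\,d\nu_g-\sigma\big(\eta(z-g(x))\big)\Big\|\le2L_g(x).\tag{10}
$$

*Moreover, with probability at least $1-2e^{-t}$, for all $g$,*

$$
\mathrm{KL}(\nu_g\|\pi_\eta)+N\int\omega L_g\,dp\le C\big(NQ(\bar f,g)+l+t\big).\tag{11}
$$

*Proof.* *Construction.* Write $g=g_a$. Call $k$ *far* if $\eta\|g(\xi_k)-\bar f(\xi_k)\|>1$. Under $\nu_g$, far indices are excluded from $T$, and the others are included independently with probability $\omega(\xi_k)/2$. Given $T$, set

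$$
G=G_T,\qquad c=P_Ta+\zeta/\eta,\qquad\zeta\sim\mathcal N(0,G_T^+),
$$

where $P_T$ is the orthogonal projection onto the range of $G_T$.

It suffices to check (9) and (10) for fixed $T$. Both are trivial if $\Lambda(G_T,A_x)=1$. Otherwise $\ker G_T\subseteq\ker A_x$, so $g_{P_Ta}(x)=g(x)$. Then $\eta(g_c(x)-g(x))=g_\zeta(x)$ is symmetrically distributed with second moment $\Lambda(G_T,A_x)$. This gives (9), and the last claim of Lemma 1 gives (10).

*Divergence.* Excluding a far index costs $-\log(1-\omega(\xi_k)/2)\le\omega(\xi_k)$. Given $T$, both Gaussian means lie in the range of $G_T$, and the divergence of the Gaussians is

$$
\frac{\eta^2}2\sum_{k\in T}\|g(\xi_k)-g_{c_T}(\xi_k)\|^2\le\frac{\eta^2}2\sum_{k\in T}\|g(\xi_k)-\bar f(\xi_k)\|^2.
$$

The inequality holds because $g_{c_T}$ is the least squares projection of $\bar f$ on these inputs. The chain rule and data processing now give

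$$
\mathrm{KL}(\nu_g\|\pi_\eta)\le W_g:=\sum_{k=1}^N\omega(\xi_k)\,\varphi\big(\eta(g-\bar f)(\xi_k)\big).\tag{12}
$$

Abbreviate $Q=Q(\bar f,g)$, so that $\mathbb EW_g=NQ$.

*Uniformity in $g$.* Average over $\xi_1,\dots,\xi_N$ to obtain the non-random laws $\bar\pi=\mathbb E\pi_\eta$ and $\bar\nu_g=\mathbb E\nu_g$. Joint convexity and (12), followed by (7) and (8), give

$$
\mathrm{KL}(\bar\nu_g\|\bar\pi)\le NQ,\qquad N\int U\,d\bar\nu_g\le16(NQ+2l).\tag{13}
$$

Define

$$
\Psi_{G,c}(x)=\tfrac12\omega(x)\big[\varphi(\eta(g_c-\bar f)(x))+\Lambda(G,A_x)\big]\in[0,1].
$$

Inequality (9) is preserved by averaging. Together with the first claim of Lemma 1, it yields, at every $x$,

$$
\tfrac14\omega\,\varphi(\eta(g-\bar f))\le\int\Psi_{G,c}\,d\bar\nu_g\le\omega\,\varphi(\eta(g-\bar f))+\tfrac32\,\omega\int\Lambda(G,A_x)\,d\bar\nu_g.\tag{14}
$$

By (6), (8) and Markov's inequality, with probability at least $1-2e^{-t}$,

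$$
\int\exp\Big(\sum_k\Psi_{G,c}(\xi_k)-2N\!\int\Psi_{G,c}\,dp\Big)d\bar\pi\le e^t,\qquad\int e^{NU/16}d\pi_\eta\le e^{2l+t}.
$$

This event does not depend on $g$. Apply (7) with $\bar\nu_g$ to the first inequality, and use (13) and (14):

$$
\tfrac14W_g\le2NQ+3N\!\int U\,d\bar\nu_g+NQ+t\le51NQ+96l+t.
$$

Applying (7) with $\nu_g$ to the second inequality gives $N\int\omega L_g\,dp\le16(W_g+2l+t)$. With (12), this proves (11). ∎

**Lemma 4.** *With probability at least $1-3e^{-t}$, for all linear aggregations $g$,*

$$
\sum_{k=1}^N\big\langle z_k-f_p,\ \sigma(\eta(z_k-g))\big\rangle_\omega
\le C\Big(\sum_{k=1}^NQ(z_k,g)+NQ(\bar f,g)+l+t+\log\frac1{\varpi(\eta)}\Big).
$$

*Proof.* Since $y_k\in\mathcal Y$, first-order optimality of $z_k(x_k)$ gives $\int s_k\,d\mu_k\le0$. Hence

$$
\int\prod_k(1+s_k)\,d\mu_1=\prod_k\int(1+s_k)\,d\mu_k\le1.\tag{15}
$$

Let $\mathbb E_k$ denote expectation given all data used before $(x_k,y_k)$. Put $D=\sum_k\mathbb E_k(s_k-2s_k^2)$, a function of the step size and of $c$.

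For $|s|\le1/2$ we have $(1+s)^{-1}\le1-s+2s^2$. Thus $\mathbb E_k(1+s_k)^{-1}\le\exp(-\mathbb E_k(s_k-2s_k^2))$. Conditionally on Step 1, the variable $e^D\prod_k(1+s_k)^{-1}$ therefore has expectation at most 1 for each step size and each $c$.

By Fubini's theorem and Markov's inequality, its $\mu_1$-integral is at most $e^t$ with probability at least $1-e^{-t}$. On this event, (15) and Cauchy–Schwarz give $\int e^{D/2}d\mu_1\le e^{t/2}$. Restricting to our fixed $\eta$ and using (7), we get for all $g$

$$
\int D(\eta,c)\,d\nu_g\le2\,\mathrm{KL}(\nu_g\|\pi_\eta)+2\log\frac1{\varpi(\eta)}+t.\tag{16}
$$

Since $\|z_k-f_p\|\le2$, inequality (10) gives

$$
\int\mathbb E_ks_k\,d\nu_g\ge\tfrac14\big\langle z_k-f_p,\sigma(\eta(z_k-g))\big\rangle_\omega-\int\omega L_g\,dp.
$$

Also $s_k^2\le\frac14\omega(x_k)\varphi(\eta(z_k-g_c)(x_k))$, so Lemma 1 and (9) give

$$
\int2\,\mathbb E_ks_k^2\,d\nu_g\le Q(z_k,g)+\int\omega L_g\,dp.
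$$

Insert both estimates into (16) and apply (11). ∎

**Combining the epochs.** The next lemma is the approximate form of (2).

**Lemma 5.** *There is an absolute $C_0\ge1$ such that the following holds with probability at least $1-\delta$. For all $\eta\le1/C_0$ with $\varpi(\eta)>0$, all linear aggregations $g$, and all measurable $0\le v\le w$,*

$$
\langle\hat f-f_p,\hat f-g\rangle_v\le C_0\eta\|\hat f-g\|_v^2+\frac{C_0}\eta\Big(\int(\sqrt w-\sqrt v)^2dp+\frac{B\ell_\eta}n\Big),
$$

*where $\ell_\eta=l+\log(1/(\delta\varpi(\eta)))$.*

*Proof.* The claim is homogeneous in $(v,w,B)$, so assume $B=1$ and $w=\omega$. Apply Lemma 4 to every $j$ and $\eta$ with $t=\log(6\cdot2^{J-j}/(\delta\varpi(\eta)))$. The failure probabilities sum to at most $\delta$. The rest of the proof is deterministic.

Put $\chi=(\sqrt w-\sqrt v)^2$, so that $w-v=\chi+2\sqrt{v\chi}$ and $w\le2v+2\chi$. For every vector $u$,

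$$
w\,\varphi(u)\le2v\|u\|^2+2\chi,\qquad (w-v)\sqrt{\varphi(u)}\le v\|u\|^2+2\chi.
$$

For $\|u'\|\le2$, Lemma 1 therefore gives

$$
v\langle u',u\rangle\le w\langle u',\sigma(u)\rangle+4v\|u\|^2+4\chi.
$$

Use the last inequality with $u'=z_k-f_p$ and $u=\eta(z_k-g)$ on the left side of Lemma 4, and the bound on $w\varphi$ on its right side.

Write $\Phi(f)=\langle f-f_p,f-g\rangle_v$ and $\Delta_j=\|\bar f_j-g\|_v^2$. For an absolute $C_1\ge1$, we obtain in epoch $j$

$$
\frac1N\sum_k\big[\Phi(z_k)-C_1\eta\|z_k-g\|_v^2\big]\le C_1\eta\Delta_{j-1}+\frac{C_1}\eta\Big(\int\chi\,dp+\frac{\ell_\eta+J-j}{2^j}\Big).
$$

Set $C_0=32C_1$. The map $f\mapsto\Phi(f)-\kappa\|f-g\|_v^2$ is convex for $\kappa\le1$. By Jensen's inequality,

$$
\Phi(\bar f_j)\le C_1\eta(\Delta_j+\Delta_{j-1})+\frac{C_1}\eta\Big(\int\chi\,dp+\frac{\ell_\eta+J-j}{2^j}\Big).\tag{17}
$$

This also holds for $j=0$ with $\Delta_{-1}=0$, since $\Phi(0)=\langle f_p,g\rangle_v\le\sqrt{\Delta_0}\le\eta\Delta_0+1/\eta$.

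Now average (17) with the weights $\alpha_j$. We have $\sum_j\alpha_j\Delta_{j-1}\le4\sum_j\alpha_j\Delta_j$. Since $\alpha_j\le4^{j-J}$ and $2^J>n/8$,

$$
\sum_j\alpha_j\frac{\ell_\eta+J-j}{2^j}\le2^{-J}\sum_{i\ge0}2^{-i}(\ell_\eta+i)\le\frac{32\ell_\eta}n.
$$

Consequently,

$$
\sum_j\alpha_j\big[\Phi(\bar f_j)-5C_1\eta\Delta_j\big]\le\frac{C_0}\eta\Big(\int\chi\,dp+\frac{\ell_\eta}n\Big).
$$

As $5C_1\eta\le1$, a second application of Jensen's inequality finishes the proof. ∎

**From the weights to the target.** We need a pointwise Kantorovich inequality with some slack.

**Lemma 6.** *Let $0\le b\le v\le Kb$ and $\tau\in[0,1/5]$. Define $\lambda\in(0,1]$ by $2\lambda=1+1/K+\tau(1-1/K)$. For all vectors $d,u$,*

$$
b\big(\|d+u\|^2-\|u\|^2\big)+\tau v\|d\|^2\le2\lambda v\langle d+u,d\rangle+(1+4\tau)\rho_K^2\,b\|u\|^2.
$$

*Proof.* The case $v=0$ is trivial. By homogeneity assume $v=1$, so that $b\in[a,1]$ with $a=1/K$. Put $\kappa=2\lambda-\tau-b=1+(1-\tau)a-b>0$. The left side minus the first term on the right equals

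$$
-\kappa\|d\|^2+2(b-\lambda)\langle d,u\rangle\le\frac{(b-\lambda)^2}{\kappa}\|u\|^2.
$$

The function $b\mapsto b\kappa$ is concave, and is at least $(1-\tau)a$ at both ends of $[a,1]$. Also $|b-\lambda|\le(1+\tau)(1-a)/2$. Hence

$$
\frac{(b-\lambda)^2}{b\kappa}\le\frac{(1+\tau)^2}{1-\tau}\cdot\frac{(1-a)^2}{4a}\le(1+4\tau)\rho_K^2,
$$

where the last step uses $\tau\le1/5$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 5. Fix $q$, $K$ and $\varepsilon$, and let $g$ attain $\mathcal E_q^*$. Put $\eta_0=1/(15C_0)$, and let $\eta\le\eta_0\varepsilon$ have $\varpi(\eta)>0$. Define

$$
b=\min\{\beta,w\},\qquad v=\min\{K\beta,w\},\qquad d=\hat f-g,\qquad u=g-f_p.
$$

Then $b\le v\le Kb$, $v\le w$, and

$$
h_K(q)^2=\int(\sqrt\beta-\sqrt b)^2dp+\int(\sqrt w-\sqrt v)^2dp.
$$

Since $\|d+u\|\le2$, we have $\|d+u\|^2-\|u\|^2\le4\|d\|-\|d\|^2$. Where $\beta>0$,

$$
4(\beta-b)\|d\|\le\eta\beta\|d\|^2+\frac{4(\beta-b)^2}{\eta\beta}.
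$$

Using $\eta\beta-(\beta-b)\le\eta v$ and $(\beta-b)^2\le4\beta(\sqrt\beta-\sqrt b)^2$, we get, everywhere,

$$
(\beta-b)\big(\|d+u\|^2-\|u\|^2\big)\le\eta v\|d\|^2+\frac{16}\eta(\sqrt\beta-\sqrt b)^2.
$$

Add Lemma 6 with $\tau=\varepsilon/5$ and integrate. As $\int b\|u\|^2dp\le\mathcal E_q^*$,

$$
\mathcal E_q(\hat f)-\mathcal E_q^*\le2\lambda\langle\hat f-f_p,\hat f-g\rangle_v-(\tau-\eta)\|d\|_v^2+(1+\varepsilon)\rho_K^2\mathcal E_q^*+\frac{16}\eta\int(\sqrt\beta-\sqrt b)^2dp.
$$

Insert Lemma 5. The coefficient of $\|d\|_v^2$ is at most $3C_0\eta-\tau\le0$, so

$$
\mathcal E_q(\hat f)\le\big(1+(1+\varepsilon)\rho_K^2\big)\mathcal E_q^*+\frac C\eta\Big(h_K(q)^2+\frac{B\ell_\eta}n\Big).
$$

For the single step size $\eta=\eta_0\varepsilon$, this is (3). For the second claim, choose $\eta=2^{-i}\in(\eta_0\varepsilon/2,\eta_0\varepsilon]$. Then $\log(1/\varpi(\eta))\le C(1+\log\log(3/\varepsilon))$. ∎

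## B Construction of Hard Problems

Notation introduced in this appendix is local to it. Take $L\in\{1,l\}$, $\alpha\in(0,1]$, $\gamma\in[0,1]$, $t\in[0,1/2]$ and $a\in[0,1-t]$. Let $M$ be a large integer.

**Inputs and models.** The space $\mathcal X$ consists of two points $o,o'$ and the triples $(i,j,b)$ with $1\le i\le L$, $1\le j\le M$ and $b=\pm1$. The two triples with the same $(i,j)$ form a *pair*. Let $q_0$ spread mass $\alpha$ uniformly over the triples and put mass $1-\alpha$ on $o$. Set

$$
p_{\mathcal X}=\tfrac2Bq_0+(1-\tfrac2B)\delta_{o'}.
$$

The model $f_i$ is the indicator of the triples with first coordinate $i$. It is zero for $i>L$.

**Labels.** Given signs $\theta_i$ and $\varsigma_{ij}$, the label at $(i,j,b)$ is $\pm1$ with mean $ab\varsigma_{ij}+t\theta_i$. At $o$ and $o'$ it is zero.

**Targets and weights.** For $\vartheta\in\{\pm1\}^L$, define $q_\vartheta$ by

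$$
\beta(i,j,b)=\tfrac B2(1+\gamma\vartheta_ib\varsigma_{ij}),\qquad\beta(o)=\tfrac B2,\qquad\beta(o')=0.
$$

The sampled target is $q_\theta$. Let $w=\frac B2(1+\gamma)$ on the triples and $w=\beta$ elsewhere. Then $\beta\le w\le B$, and direct calculation gives, for every $\vartheta$,

$$
\mathcal E^*_{q_\vartheta}=\alpha a^2(1-\gamma^2),\qquad h_K(q_\vartheta)^2=\frac\alpha2\Big(\sqrt{1+\gamma}-\sqrt{K(1-\gamma)}\Big)_+^2.\tag{18}
$$

Draw $\theta$ and $\varsigma$ uniformly and independently. Clipping cannot increase the error, so assume $|\hat f|\le1$. Let $\bar z_i$ be the average of $\hat f$ over the triples with first coordinate $i$.

**Lemma 7.** *As $M\to\infty$, uniformly over algorithms:*

*(a) With probability $1-o(1)$, for all $\vartheta$,*

$$
\mathcal E_{q_\vartheta}(\hat f)\ge\mathcal E_{q_\vartheta}^*+\frac\alpha L\sum_{i=1}^L(\bar z_i-t\theta_i-a\gamma\vartheta_i)^2-o(1).
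$$

*(b) For each $i$, $\ \mathbb P(\theta_i\bar z_i\le0)\ge\frac14\exp\big(-8nt^2/(BL)\big)-o(1)$.*

*Proof.* (a) Condition on $\theta$, the data, the algorithm's randomness, and the signs of the at most $n+m$ observed pairs. The likelihood does not involve the remaining signs, so they are still independent and uniform.

Each pair contributes at most $4/M$ to $\mathcal E_{q_\vartheta}(\hat f)$. The conditional mean contribution of an unobserved pair is

$$
\frac\alpha{2LM}\sum_{b=\pm1}\Big[\big(\hat f(i,j,b)-t\theta_i-a\gamma\vartheta_i\big)^2+a^2(1-\gamma^2)\Big].
$$

Using this expression for the observed pairs as well changes the total by $O((n+m)/M)$. The conditional variance of the total is $O(L/M)$. Apply Chebyshev's inequality to each of the $2^L$ targets, and then Jensen's inequality over $(j,b)$.

(b) The law of the observed pair indices does not depend on the signs. Two observations share a pair with probability at most $(n+m)^2/M$. Up to this error in total variation, we may draw a fresh sign $\varsigma$ for every observation.

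In the resulting experiment the target inputs have law $q_0$, and the source label at $(i,j,b)$ has mean $t\theta_i$. Flipping one $\theta_i$ gives a divergence between the laws of the data equal to

$$
\frac{2n\alpha}{BL}\,t\log\frac{1+t}{1-t}\le\frac{8nt^2}{BL}.
$$

The inequality of Bretagnolle & Huber (1979) states that $P(S)+P'(S^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $S$. Apply it to $S=\{\bar z_i\le0\}$ and average over $\theta$. ∎

**Proof of Theorem 2.** One of $B\log(1/\delta)/n$, $Bl/n$ and $h^2$ is at least $r^2/3$. We treat these cases in turn.

*The confidence term.* Take

$$
L=\alpha=1,\qquad\gamma=\frac{K-1}{K+1},\qquad a=\sqrt{\frac E{1-\gamma^2}}\le\frac12,\qquad t^2=\frac{B\log(1/\delta)}{16n}.
$$

By (18), all targets $q_\vartheta$ are admissible, and $a\gamma=\rho_K\sqrt E$. Lemma 7 shows that, with probability at least $\sqrt\delta/4-o(1)>\delta$,

$$
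\mathcal E_{q_\theta}(\hat f)\ge E+(\rho_K\sqrt E+t)^2-o(1).
$$

Here $t\ge r/\sqrt{48}$.

*The number of models.* Keep $\alpha$, $\gamma$ and $a$, and take $L=l$ and $t^2=Bl/(40n)$. Since $\frac14e^{-1/5}>\frac15$, the fraction of indices with $\theta_i\bar z_i\le0$ has mean at least $1/5$ for large $M$. It is therefore at least $1/10$ with probability at least $1/9$. On that event, $\frac1l\sum_i|\bar z_i-t\theta_i|\ge t/10$.

Choose $\vartheta_i$ opposite in sign to $\bar z_i-t\theta_i$. Lemma 7(a) and Jensen's inequality give, with probability at least $1/9-o(1)$,

$$
\mathcal E_{q_\vartheta}(\hat f)\ge E+(\rho_K\sqrt E+t/10)^2-o(1).
$$

Here $t/10\ge r/110$. If $\rho_K\sqrt E=0$, the same bound holds with $\vartheta=\theta$.

*The Hellinger term.* Now $h>0$. Take $L=a=1$ and $t=0$, and write $u=\sqrt{1+\gamma}$ and $v=\sqrt{1-\gamma}$. As $\gamma$ ranges over $(\frac{K-1}{K+1},1]$, the quotient $\sqrt2uv/(u-\sqrt Kv)$ takes every value in $[0,\infty)$. Choose $\gamma$ so that it equals $\sqrt E/h$, and set $\sqrt\alpha=\sqrt2h/(u-\sqrt Kv)$. The two quantities in (18) are then $E$ and $h^2$.

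We have

$$
\gamma-\rho_Kuv=\tfrac12(u-\sqrt Kv)(u+v/\sqrt K),\qquad1\le u+v/\sqrt K\le2,
$$

and therefore

$$
h/\sqrt2\le\sqrt\alpha\,\gamma-\rho_K\sqrt E\le\sqrt2h.
$$

The upper estimate gives $\alpha=E+\alpha\gamma^2\le2(1+\rho_K^2)E+4h^2\le\frac12+\frac49<1$, so this choice is valid. The lower estimate and Lemma 7 give, with probability at least $1/4-o(1)$,

$$
\mathcal E_{q_\theta}(\hat f)\ge E+\big(\rho_K\sqrt E+h/\sqrt2\big)^2-o(1).
$$

Here $h/\sqrt2\ge r/\sqrt6$.

In each case, (5) holds with probability greater than $\delta$ once $M$ is large. Some fixed $(\theta,\varsigma)$ attains at least this average probability. The first and third cases use only the sampled target, and so does the second if $\rho_K\sqrt E=0$. This proves the last assertion. ∎

## C Proof of Proposition 1

Add an independent source example $(x_{n+1},y_{n+1})$, and write $w_k=w(x_k)$ and $\beta_k=\beta(x_k)$. Indices with $w_k=0$ have $\beta_k=0$ and can be dropped from all sums.

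Equip sequences of vectors with the inner product $\sum_kw_k\langle u_k,u_k'\rangle$. Let $P$ be the orthogonal projection onto $\{(g_c(x_k))_k:c\in\mathbb R^l\}$. Its diagonal blocks $H_k$ are positive semi-definite, and $\sum_k\operatorname{tr}H_k\le l$. Put $\mathbf y=(y_k)_k$ and $\mathbf f=(f_p(x_k))_k$.

At a point $x$, the rule $\check f$ performs weighted least squares with the extra example $(x,0)$. Trained on all examples except the $k$-th, it therefore predicts $\Pi((P\mathbf y)_k-H_ky_k)$ at $x_k$.

The map $\Pi$ is 1-Lipschitz, the function $\|\cdot-\mathbf f_k\|^2$ is 4-Lipschitz on $\mathcal Y$, and $\|H_ky_k\|\le\operatorname{tr}H_k$. So the squared distance of this prediction from $\mathbf f_k$ is at most $\|(P\mathbf y-\mathbf f)_k\|^2+4\operatorname{tr}H_k$. By exchangeability,

$$
(n+1)\,\mathbb E\,\mathcal E_q(\check f)\le\mathbb E\sum_k\beta_k\|(P\mathbf y-\mathbf f)_k\|^2+4Bl.
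$$

Given the inputs, the entries of $\boldsymbol\zeta=\mathbf y-\mathbf f$ are independent and centered, with second moments at most 1. The first term on the right thus splits into a noise part and a bias part. Since $\beta_k\le w_k$, the noise part satisfies

$$
\mathbb E\sum_k\beta_k\|(P\boldsymbol\zeta)_k\|^2\le\mathbb E\sum_kw_k\langle\zeta_k,H_k\zeta_k\rangle\le Bl.
$$

For the bias part, let $g$ attain $\mathcal E_q^*$. Apply Lemma 6 with $\tau=0$, $b=\beta_k$, $v=w_k$, $d=(P\mathbf f)_k-g(x_k)$ and $u=g(x_k)-\mathbf f_k$. On summing over $k$, the inner product term vanishes by orthogonality. Hence

$$
\sum_k\beta_k\|(P\mathbf f-\mathbf f)_k\|^2\le(1+\rho_K^2)\sum_k\beta_k\|g(x_k)-f_p(x_k)\|^2.
$$

The right side has expectation $(n+1)(1+\rho_K^2)\mathcal E_q^*$. Adding the bounds and dividing by $n+1$ proves the proposition. ∎
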